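# A Truthful Approximation Scheme for Bayesian Bandit Auctions with a Fixed Number of Unequal Slots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sponsored search auctions that learn click-through rates while filling slots of different quality. The click rates of different ads have independent known priors, and the first slot is the best one for every ad. For every fixed number of slots and every fixed $\varepsilon>0$, we give a mechanism that obtains a $1-\varepsilon$ fraction of the welfare of the best learning policy, under any finite nonincreasing discount sequence. The mechanism is exactly truthful in expectation over the priors and its own coins. It charges a price per click between zero and the bid, and its expected running time is polynomial in the number of advertisers and rounds. The best earlier guarantee we know for several slots is a factor $2+\varepsilon$, for identical slots and non-strategic arms.

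In this model the restriction on the number of slots is necessary. When that number is part of the input, the optimal welfare is NP-hard to approximate within some constant factor.

## 1. INTRODUCTION

A search engine learns how good an ad is by showing it. With several slots it must also decide where to show it, since position affects both what an impression earns and what it reveals. Gonen and Pavlov [1] posed this problem for strategic advertisers. They cast it as a discounted Markov bandit and sought a truthful auction that approximates the optimal welfare while handling slots of different quality.

Much of the later work measures regret against an auctioneer who knows the click rates. Deterministic auctions that are truthful for every click realization face lower bounds of order $T^{2/3}$ over $T$ rounds [2, 3], while randomization gives about $\sqrt T$ for one slot [4]. Several slots are treated in [5]. Such bounds say little when ads are numerous or clicks are rare, because no policy can then approach the informed auctioneer. The natural benchmark in that regime is the best policy that also has to learn.

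For one slot and geometric discounting, the Gittins index computes this policy [6] and the dynamic pivot mechanism implements it [7]. With several slots the index theorem fails, and the pivot mechanism needs the solution of an exponentially large dynamic program. Goel and Munagala [8] give a multi-slot auction that is truthful for myopic bidders. For non-strategic arms, identical slots and a finite horizon, Farias and Madan [9] obtain a factor 8 and Guha and Munagala [10] a factor $2+\varepsilon$. The latter also show that their linear relaxation cannot give a factor below 2.

We show that for any fixed number of unequal slots, an arbitrarily small loss of welfare buys both polynomial running time and exact truthfulness (Theorem 1). Click rates need not be separable, so each slot may be a different experiment on an ad. We also show that the number of slots cannot be left unbounded in this generality (Theorem 2).

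The main step is structural. A nearly optimal policy needs only a constant amount of coordination between ads: each ad runs its own experiments, and all ads follow a public decision tree of constant size. The class of such policies does not depend on the bids, and we can optimize over it to inverse-polynomial accuracy. These two facts yield truthfulness.

Constant-size trees, rounded signatures and Poisson approximation come from approximation schemes for stochastic knapsack and probing [11, 12, 13]. In those problems each item is used once. Here ads are revisited arbitrarily often, run in parallel, and may turn out to be worth far more than the expected optimum. We also use single-arm policies [10], random delays [14] and shifting [15]. Fully polynomial schemes were turned into truthful mechanisms in [16]. Mixing in a strictly monotone rule to absorb sampling error follows [17], and Bernoulli factories were used for exact incentives in [18].

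**Organization:** Section 2 gives the model and the theorems. Section 3 explains the idea for one slot. Section 4 defines the auction, Section 5 contains the proofs, and Section 6 concludes.

## 2. THE MODEL

There are $N$ advertisers with one ad each, $K$ slots and $T$ rounds. In each round a slot shows at most one ad and an ad occupies at most one slot. Ad $i$ has a hidden vector $\alpha_i\in[0,1]^K$. Given these vectors, each impression of ad $i$ in slot $j$ is clicked independently with probability $\alpha_{ij}$, and the auctioneer sees the outcome. We assume the following.

- The vectors $\alpha_i$ are independent and have commonly known priors. Their mixed moments are rational and computable in time polynomial in the degree and the input size. Finite-support priors with rational data qualify, as do rational Beta priors with known slot multipliers.
- The first slot is best: $\alpha_{i1}\ge\alpha_{ij}$ almost surely. We discard ads with $E\alpha_{i1}=0$.
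- The input lists rational discount weights $1=w_1\ge\dots\ge w_T\ge0$. We set $w_t=0$ for $t>T$.

No other relation between the slots is required. In particular, $\alpha_{ij}$ may be an affine function of $\alpha_{i1}$, as under the normalization constants of [1].

Advertiser $i$ has a private value $v_i\in[1,V]$ per click and submits one bid $b_i\in[1,V]$ at the start. A click in round $t$ at price $p$ gives utility $w_t(v_i-p)$. A mechanism is *truthful* if bidding $v_i$ maximizes expected utility for all bids of the others. Expectations are over the priors, the clicks and the mechanism's coins.

### 2.1 The Bandit Problem

A *policy* chooses each round's assignment from the past observations. Let $x_i$ be the expected weighted number of clicks it gives ad $i$. Its welfare is $v\cdot x$, and $\mathrm{OPT}(v)$ is the largest welfare of any policy.

**Theorem 1.** *Fix $K$ and $\varepsilon>0$. In the model above there is a truthful randomized mechanism with expected welfare at least $(1-\varepsilon)\mathrm{OPT}(v)$ for every $v$. It charges each advertiser a single price per click, lying in $[0,b_i]$. Its expected running time is polynomial in $N$, $T$, $\log V$ and the input length.*

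**Theorem 2.** *If $K$ is part of the input, then for some $\varepsilon_0>0$ it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1-\varepsilon_0$. This holds for two undiscounted rounds, equal values and priors with at most eight support points.*

Throughout, $\varepsilon\le1/4$ is rational and $O(\cdot)$ hides factors depending only on $K$, unless stated otherwise. It suffices to prove the ratio $1-O(\varepsilon)$.

When computing expected welfare we credit each impression with its mean $w_tv_i\alpha_{ij}$. To *ghost* an ad is to leave its slots blank and feed the policy clicks simulated from its prior. This does not change the expected clicks of any other ad.

The *rate* of ad $i$ is the posterior mean of $v_i\alpha_{i1}$. It is a martingale determined by the ad's own history. Let $m(n)$ be the maximum, over policies, of the expected largest rate after $n$ rounds. Then $m$ is nondecreasing, and the expected unweighted welfare of round $t$ is at most $Km(t)$.

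## 3. ILLUSTRATION FOR A SINGLE SLOT

This section is informal. Scale the optimal welfare to 1. Ads with a large value per click can receive only a few clicks in total, so their feedback can be read in a few large chunks. An ad with a very small value matters only if it is clicked often, so a short trial determines its rate well enough. By the pigeonhole principle, some range between these two scales can be dropped.

What remains is a few heavily used ads and a pool of ads under short trials. The pool consumes impressions, earns a little, and occasionally produces an ad worth heavy use. Each pool ad contributes only a small amount to these totals. A concentration inequality then shows that the totals reached by adaptive control can also be reached by independent ads. Only the rare discoveries and the chunk reports have to be made public.

With several slots, the experiments must also be packed into parallel rounds. Ads of extremely high worth need separate treatment as well.

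## 4. THE LOCALLY EXPLORING AUCTION (LEA)

### 4.1 Protocols and plans

A *protocol of order $n$* has a rooted tree with at most $n$ nodes. The edges leaving a node have distinct labels in $\{0,\dots,n\}$. Some edges with nonzero labels are *seats*. Each node $u$ specifies integers in $[0,T]$: a capacity $\mathrm{cap}_j(u)$ for each slot, and an order $d_{ej}(u)$ for each slot $j$ and each seat $e$ above $u$.

The auctioneer runs a randomized *local strategy* for each ad. It sees only the current path, its own coins and that ad's clicks. At node $u$ the following batch takes place.

1. An ad without a seat adaptively requests impressions, called *probes*. Over the whole run it may request at most $\ell_n=\lfloor\zeta_nT\rfloor$ in each slot. The constant $\zeta_n\in(0,1)$ is fixed in Section 5.3.
2. The ad in seat $e$ receives $d_{ej}(u)$ impressions in each slot $j$.
3. Every ad announces a label. If all announce 0, the run follows edge 0. If exactly one announces a nonzero label, the run follows that edge, and the ad takes the seat if the edge is one. Otherwise, or if there is no such edge, the run halts.

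An ad may announce the label of a seat only once. Its strategy also *flags* the impressions that we will count. A probe is flagged before it is made, and an order is flagged as a whole before the batch. The batch is allotted $d(u)+\lceil T/n\rceil$ rounds, where

$$d(u)=\max\Big\{\max_j\Big(\mathrm{cap}_j(u)+\sum_ed_{ej}(u)\Big),\ \max_e\sum_jd_{ej}(u)\Big\}.$$

Its last round $t(u)$ must be at most $T$.

In the *forced run* to $u$, each local strategy is led along the path to $u$ whatever is announced, and takes a seat on that path if it announced its label. Forced runs of different ads are independent. We require that the ads' expected numbers of probes in slot $j$ at $u$ in this run, each rounded up to a multiple of $1/N$, sum to at most $\mathrm{cap}_j(u)$.

Let $E_u$ be the set of nonzero edges above $u$. For $I\subseteq E_u$, consider the event that in the forced run ad $i$ announces the labels of the edges in $I$ and announces 0 everywhere else above $u$. Let $q_i(u,I)$ be its probability. Let $r_i(u,I)$ be the expectation of its indicator times the ad's flagged clicks at $u$. The *certified clicks* of ad $i$ are

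$$\bar x_i=\sum_u\Big[w_{t(u)}\sum_{I_1\sqcup\dots\sqcup I_N=E_u}r_i(u,I_i)\prod_{k\ne i}q_k(u,I_k)-\frac{w_1}{n}\sum_Ir_i(u,I)\Big].\tag{1}$$

The subtracted term pays for the chance that a batch overruns.

Let $J=\lceil1/\varepsilon\rceil$. A *plan* chooses $s\in\{0,\dots,J-1\}$ and cuts the horizon after each round $2^a$ with $a\equiv s\pmod J$. Each segment is treated as a separate instance, with its own length and weights, and ignores earlier observations. A segment of at least $T_0$ rounds runs a protocol of order at most $n_0$. A shorter segment runs any deterministic policy, whose certified clicks are its expected weighted clicks. Certified clicks add over segments. The constants $n_0,T_0$ depend only on $K$ and $\varepsilon$, and $T_0\ge1/\zeta_n$ for all $n\le n_0$.

The set of plans does not depend on the bids. It has the following three properties.

**Lemma 1.** *Every plan can be scheduled as a policy with $x_i\ge\bar x_i$ for every $i$.*

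**Lemma 2.** *Given $b$ and $\xi>0$, a deterministic algorithm finds a plan whose certified clicks $X(b)$ are nonnegative and satisfy $b\cdot X(b)\ge b\cdot\bar x-\xi\,\mathrm{OPT}(b)$ for every plan. Finding and running it take time polynomial in the input length and $1/\xi$.*

**Lemma 3.** *For suitable $n_0,T_0$ and every $v$, some plan has $v\cdot\bar x\ge(1-O(\varepsilon))\mathrm{OPT}(v)$.*

### 4.2 The auction

Let $g_k=(1+\varepsilon)^{k-1}$, $1\le k\le G$, be the powers of $1+\varepsilon$ in $[1,V]$. Put $S_i=KT\,E\alpha_{i1}$ and $\xi=\varepsilon^2/(5NGKT)$. The auction is given in Table 1.

> 1. Round each bid down to a grid point $g_{k_i}$, and call the rounded vector $b$.
> 2. With probability $\varepsilon$, choose $i$ uniformly, show it in slot 1 of round 1 with probability $k_i/G$, and show nothing else. Otherwise do steps 3 and 4.
> 3. Compute the plan of Lemma 2 for $b$ and the targets $\hat x_i=\min_{k\ge k_i}X_i(g_k,b_{-i})$. By simulation, find estimates $e_i$ of the plan's expected weighted clicks, each accurate within $\xi S_i$ with probability at least $1-\xi$.
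> 4. If $e_i>\hat x_i$, ghost ad $i$ with probability $1-\hat x_i/e_i$. Run the plan.
> 5. Let $x_i^k$ be the expected weighted clicks of ad $i$ under steps 1–4 at bids $(g_k,b_{-i})$, and let $x_i^0=0$. Independently of the run, set its price per click to $g_k$ with probability $(x_i^k-x_i^{k-1})/x_i^{k_i}$, for $1\le k\le k_i$.

**Table 1: The LEA mechanism**

## 5. THE LEA ANALYSIS

We first derive Theorem 1 from the three lemmas. We then prove Lemma 3, Lemmas 1 and 2, and Theorem 2.

### 5.1 Truthfulness

*Proof of Theorem 1.* For any policy we can flip a coin of bias $x_i/S_i$ by simulation. Choose $(t,j)$ uniformly. Simulate the policy, generating the clicks of ad $i$ from its prior updated by one click in slot $j$. If ad $i$ occupies slot $j$ in round $t$, output heads with probability $w_tE\alpha_{ij}/E\alpha_{i1}$. Output tails otherwise, and whenever $E\alpha_{ij}=0$. The update reweights the prior by $\alpha_{ij}/E\alpha_{ij}$, so the bias is as claimed. Step 3 therefore needs only polynomially many simulations.

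By Lemma 1, the plan gives ad $i$ at least $\hat x_i$ expected weighted clicks. If $e_i$ is accurate, step 4 leaves it within $\xi S_i$ of $\hat x_i$. Overall it is within $2\xi S_i$ of $\hat x_i$. The target is nondecreasing in $k_i$, and step 2 adds $\varepsilon S_i/(NGKT)\ge5\xi S_i$ per grid point. Hence

$$x_i^k-x_i^{k-1}\ge\xi S_i\qquad(1\le k\le G).\tag{2}$$

Step 5 thus defines a probability distribution. The advertiser's expected utility is

$$\sum_{k\le k_i}(v_i-g_k)(x_i^k-x_i^{k-1}).$$

A truthful bid includes exactly the nonnegative terms, so it is optimal.

To sample the price we use Huber's theorem [19]. Given a coin of unknown bias $p$ with $2p\le1-\xi$, one can generate a coin of bias exactly $2p$ with $O(1/\xi)$ expected flips. Mixing two of our simulation coins gives bias $p=\frac12\big(1-(x_i^k-x_i^{k-1})/S_i\big)$, which qualifies by (2). Choose $k\le k_i$ uniformly, accept it if the doubled coin shows tails, and otherwise repeat. This samples step 5 exactly in expected polynomial time.

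It remains to bound the welfare. Let $z>b_i$ be a grid point and $b'=(z,b_{-i})$. Adding the guarantees of Lemma 2 at $b$ and $b'$, and using $\mathrm{OPT}(b')\le(z/b_i)\mathrm{OPT}(b)$, gives

$$(z-b_i)\big(X_i(b)-X_i(b')\big)\le\xi(1+z/b_i)\,\mathrm{OPT}(b).$$

Since $z\ge(1+\varepsilon)b_i$, we get $b_i(X_i(b)-\hat x_i)\le3\xi\,\mathrm{OPT}(b)/\varepsilon$. Also $b_iS_i\le KT\,\mathrm{OPT}(b)$. So the targets and the estimation errors together cost $O(\varepsilon)\mathrm{OPT}(b)$. Steps 1 and 2 each cost a factor $1-O(\varepsilon)$, and Lemma 3 completes the proof. ∎

### 5.2 Welfare Maximization

We begin with two general lemmas.

**Lemma 4.** *We have $m(1)\le(K+1)m(0)$, and $m(2n)\le32K\,m(n)$ for $n\ge1$.*

*Proof.* One round changes at most $K$ rates and preserves their means, which gives the first bound.

For the second, take a policy attaining $m(2n)$. *Nominate* an ad just before its impression number $\lfloor n/2\rfloor+1$. At the end, nominate the ad of largest rate if it is not yet nominated. There are at most $4K+1$ nominees. By optional stopping, the expected sum of their rates at nomination is at least $m(2n)$.

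Keep each ad independently with probability $1/(16K)$ and ghost the rest. Simulate the policy, spending one round on each impression of a kept ad and no time on ghosts. Stop when a kept ad is nominated or the $n$ rounds are used up.

The simulated run is independent of the kept set. Fix the run and condition on a given nominee being kept. Another nominee is kept with probability at most $1/4$. By Markov's inequality, the other kept ads have more than $n/2$ impressions with probability at most $1/4$. Outside these events we stop with the given nominee at its nomination rate. Thus $m(n)\ge m(2n)/(32K)$. ∎

A *process* is a finite tree of records. At each record there are finitely many permitted moves, each with a fixed distribution over the next record. A *controller* runs several processes. It uses all past outcomes and private randomness to choose the next process and move, and may stop at any time. A *local* controller runs a single process.

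**Lemma 5.** *(a) If $f_i\ge0$ is a function of the final record of process $i$, every controller satisfies $E\prod_if_i\le\prod_i\max_{\rm local}Ef_i$.*

*(b) Given $d$, $C$ and $\xi>0$, there is $\beta>0$ with the following property. Let $a_i\in\mathbb R_{\ge0}^d$ be a function of record $i$ with $\|a_i\|_1\le\beta$. Suppose a controller always produces $A=\sum_ia_i$ with $\|A\|_1\le C$. Then with probability at least $1-\xi$, the vector $A$ is within $\ell_1$-distance $\xi$ of the set $\mathcal A$ of sums $\sum_iEa_i$ attainable by local controllers.*

*Proof.* (a) Let $F_i$ be the best local expectation of $f_i$ from the current record. A move changes one $F_i$ and does not increase its expectation. So $\prod_iF_i$ is a supermartingale. Since stopping is allowed, $F_i\ge f_i$.

(b) The set $\mathcal A$ is compact and convex. Let $h$ be its support function. If the distance exceeds $\xi$, some $y\in[-1,1]^d$ has $y\cdot A>h(y)+\xi$. Round $y$ down to multiples of $1/k$, where $k=\lceil2C/\xi\rceil$. This cannot increase $h(y)$, so the rounded vector has $y\cdot A>h(y)+\xi/2$.

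Fix such a grid vector, and put $z_i=y\cdot a_i/\sqrt\beta$ with $\beta\le1/4$. By (a), $E\prod_i(1+z_i)\le\exp(h(y)/\sqrt\beta)$. On the other hand,

$$\prod_i(1+z_i)\ge\exp\Big(\sum_iz_i-\sum_iz_i^2\Big)\ge\exp\big(y\cdot A/\sqrt\beta-C\big).$$

By Markov's inequality and a union bound, the failure probability is at most $(2k+1)^d\exp(C-\xi/(2\sqrt\beta))$. This is below $\xi$ for small $\beta$. ∎

The next lemma is the core of the paper.

**Lemma 6.** *For every $K$ and $\varepsilon$ there are $n_0,T_0$ such that every instance with $T\ge T_0$ has a protocol of order at most $n_0$ with*

$$v\cdot\bar x\ge\mathrm{OPT}(v)-O(\varepsilon)\,w_1T\,m(T).$$

*Proof.* Rescale so that $w_1=1$ and $Tm(T)=1$. Put $\Delta=\lfloor\varepsilon T\rfloor$ and $\tilde w_t=w_{t+4\Delta}$. The *worth* of an ad is $T$ times its rate. By Lemma 4, any ad selected during a run of at most $3KT$ impressions has expected worth $O(1)$. We divide the proof into five claims. The first lets us cut a run short even though rewards are unbounded.

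**Claim 1.** *Consider a run of at most $3KT$ impressions, and let $Z_i\ge0$ depend only on the record of ad $i$. Suppose the run restricted to any set $U$ of ads obeys rules under which every controller of $U$ has $E\sum_{i\in U}Z_i=O(1)$. Interrupt the run at a stopping time, possibly handing slot 1 to one ad $i^*$ for all remaining rounds. If at every interruption $\sum_{k\ne i}Z_k\ge1/(2\varepsilon)$ for all $i\ne i^*$, then the expected loss is $O(\varepsilon)$.*

*Proof.* Let $R_i$ be the number of impressions of ad $i$ in the uninterrupted run, times its final rate. By the martingale property, any controller limited to $3KT$ impressions has $E\sum_iR_i=O(1)$.

Split the ads into two sets by fair coins, and regard each set as one process. Apply Lemma 5(a) to the sum of the $R_i$ over the first set and the sum of the $Z_k$ over the second. Averaging over the split gives $E\sum_{i\ne k}R_iZ_k=O(1)$. Ad $i^*$ loses nothing, since slot 1 is its best slot. The others lose at most $2\varepsilon E\sum_{i\ne k}R_iZ_k$. □

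In particular, Claim 1 applies when $Z_i$ is $v_i$ times the number of clicks of ad $i$.

**Two time scales.** An *$(M,\ell)$-policy* gives each ad at most $\ell$ probes per slot and sees their outcomes at once. It may also *promote* at most $M$ ads. A promoted ad receives no more probes. Its later impressions in each slot are grouped into chunks of $\lceil T/M\rceil$. The only feedback is a *report* at the end of each chunk, giving the number of clicks capped at $M$.

**Claim 2.** *For every function $\Lambda:\mathbb N\to(0,1)$ there are $M_0,T_0$, depending only on $K,\varepsilon,\Lambda$, with the following property. If $T\ge T_0$, then for some $M\le M_0$ an $(M,\lfloor\Lambda(M)T\rfloor)$-policy has welfare at least $\mathrm{OPT}-O(\varepsilon)$ under the weights $\tilde w$.*

*Proof.* Given $u\in(0,1]$, put $B=\lceil2/(\varepsilon u)\rceil$, $\bar k=\lceil(B+K)/\varepsilon\rceil$ and $s_0=1$. For $0\le k<\bar k$ put

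$$M_k=\big\lceil\max\{B,\ 4K(K/s_k+1)/\varepsilon\}\big\rceil,\qquad s_{k+1}=\tfrac14\min\{s_k,\Lambda(M_k)\}.$$

Let $u'=\varepsilon^3s_{\bar k}^3$, so that $u'<u$. Iterating $u\mapsto u'$ from $u=1$ gives $\lceil1/\varepsilon\rceil$ disjoint intervals $(u',u]$. All these constants are independent of the instance.

Start with an optimal policy and evaluate it under the weights $w_{t+6\Delta}$. This loses at most $6K\varepsilon$, since each round earns at most $K/T$. We modify the policy five times, delaying it by at most $2\Delta$ rounds in total. Its weights under $\tilde w$ are then at least those just used, and rounds after $T$ can be deleted.

*(i) Remove middle values.* For one of the intervals, the ads with $v_i\in(u',u]$ earn $O(\varepsilon)$. Ghost them. Call an ad *large* if $v_i>u$ and *small* if $v_i\le u'$.

*(ii) Bound the large clicks.* Once the large ads have $B$ clicks in total, hand slot 1 to the most clicked large ad and stop showing the others. Every other ad has at most half of those clicks, so Claim 1 bounds the loss by $O(\varepsilon)$. Call the resulting policy $\pi_1$.

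*Band $k$* consists of each ad's impressions numbered in $(s_{k+1}T,s_kT]$ that occur before the handover. Let $W$ be the total credit of a run of $\pi_1$, and let $W_k$ be the credit of band $k$. Fewer than $B+K$ bands contain a click on a large ad. Therefore

$$\sum_{k<\bar k}\big(W_k+W\cdot\mathbf 1\{\text{band }k\text{ has a large click}\}\big)\le(B+K)W.$$

Fix $k$ whose term has expectation $O(\varepsilon)$. Put $M=M_k$ and $\ell_0=\lfloor s_{k+1}T\rfloor$.

*(iii) Stop learning about small ads.* Before impression $\ell_0+1$ of a small ad, pause and probe it $f=\lfloor\varepsilon\ell_0/(2K^2)\rfloor$ more times in each slot. Draw $\alpha_i'$ from its posterior. From then on feed $\pi_1$ clicks generated from $\alpha_i'$. With $\alpha_i'$ in place of $\alpha_i$, the simulated run has its original law. At most $KT/\ell_0$ ads are treated this way, so the delay is at most $\Delta$.

Condition on the history before the pause, and let $y$ be the ad's worth. Comparing both $\alpha_{ij}$ and $\alpha'_{ij}$ with the empirical mean of the new probes gives $E|\alpha_{ij}-\alpha'_{ij}|\le2\sqrt{E\alpha_{ij}/f}$. So crediting the ad by $\alpha_i$ instead of $\alpha_i'$ costs at most $2K\sqrt{u'Ty/f}$ in expectation. Each such ad has $E\sqrt y=O(1)$. The total cost is $O\big(s_{k+1}^{-3/2}\sqrt{u'/\varepsilon}\big)=O(\varepsilon)$. This bound also holds after the next modification.

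*(iv) Skip band $k$.* Do not show the impressions of band $k$. For a large ad, tell $\pi_1$ that they were not clicked. The simulation agrees with $\pi_1$ unless band $k$ would have contained a large click, so the loss is $O(\varepsilon)$ by the choice of $k$. Promote an ad when it passes beyond the band or receives the handover. There are at most $K/s_k+1\le M$ promotions. Each ad has at most $\ell_0+f\le\lfloor\Lambda(M)T\rfloor$ probes per slot.

*(v) Read feedback in chunks.* On promoting a large ad, pause and show it for one chunk in each slot. The total delay is at most $\Delta$ by the choice of $M$. Afterwards show it whenever $\pi_1$ does. Answer the $a$th request in slot $j$ with the $a$th outcome in that slot since promotion. This outcome lies in a completed chunk. If the report is below $M$, placing that many clicks uniformly in the chunk reproduces the correct law. If a large ad reports $M$, hand slot 1 to it. Since $Mu\ge2/\varepsilon$, Claim 1 again bounds the loss. □

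Fix $M$, $\ell$ and an $(M,\ell)$-policy $\pi$. We will convert $\pi$ into a protocol, provided $\ell\ge1$ and $\ell/T$ is below a threshold depending only on $K,\varepsilon,M$. That threshold defines $\Lambda(M)$.

**Types.** The *tape* $\omega$ of an ad is the $K\times\ell$ array of outcomes its probes would have. Its *card* is the array in $\mathcal C=\{0,\dots,M\}^{K\times M}$ of reports its chunks would produce. Given the tape, let $y(\omega)$ be its worth, let $p(c)$ be the probability of card $c$, and put

$$h_j(c)=v_iT\,E[\alpha_{ij}\mathbf 1\{\text{card}=c\}\mid\omega].$$

The tape is a *jackpot* if $y(\omega)>Y=\varepsilon^{-2}$.

Every other tape is rounded as follows. Put $\rho=\varepsilon/M$ and $\tilde p=(1-\rho)p+\rho/|\mathcal C|$. By compactness, a fixed finite set of distributions always contains one, $\hat p$, with $(1-\rho)\tilde p\le\hat p\le\tilde p/(1-\rho)$. Let $\hat h_j(c)$ be $(1-\rho)h_j(c)$ rounded down to a multiple of $\rho/(K|\mathcal C|)$. The pair $(\hat p,\hat h)$ is the *type* of the tape. The number $D$ of types depends only on $K,\varepsilon,M$.

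**The token game.** To *open* an ad is to read the rest of its tape. For now this takes no time. A type is *wanted* until $M$ ads of that type have been opened. The *score* of a tape is $y(\omega)$ for a jackpot, $1/(MD)$ for a wanted type, and 0 otherwise. An opening with positive score is a *find*. The *potential* of an unopened ad is its conditional expected score.

For a small constant $\eta\le1/4$, run $\pi$ one impression at a time under these rules.

1. Before round 1, while some unopened ad has potential at least $\eta$, open the first such ad. This is the *initial phase*.
2. When $\pi$ probes an unopened ad, show it, and open it at once if its potential is now at least $\eta$. This is one *step*. The *yield* of a step is the conditional expectation, at its start, of the score it reveals. A step without an opening reveals score 0.
3. Open an unopened ad when $\pi$ promotes it, or when the total yield of its steps has reached $\eta$. This is also a step.
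4. Answer probes of opened ads from their tapes.
5. The *charge* of an ad is its total yield, plus $\eta$ if it was opened for a reason other than promotion. Stop when the total charge reaches $1/\varepsilon$ or a jackpot is found. A jackpot found in round $t$ earns the prize $y(\omega)\sum_{t'\ge t}\tilde w_{t'}/T$, where $t=1$ in the initial phase.

Every step starts with potential below $\eta$, so its yield is below $\eta$. Each ad therefore has total yield below $3\eta$ and charge below $4\eta$. The total charge is at most $1/\varepsilon+1$, and there are at most $(1/\varepsilon+1)/\eta+M$ openings. For small $\ell/T$ they use at most $\Delta$ impressions.

The *token game* is this run with the following changes. Each find of type $\tau=(\hat p,\hat h)$ creates a token. When $\pi$ promotes an ad of type $\tau$, an unused token of that type takes its place. One is available, because there are at most $M$ promotions. The token's reports come from an independent card $c$ drawn from $\hat p$. The payoffs in round $t$ are:

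- $\tilde w_t\hat h_j(c)/(T\hat p(c))$ for a token impression in slot $j$;
- $\tilde w_t$ times the posterior mean of $v_i\alpha_{ij}$ for a step that probes ad $i$ in slot $j$;
- $\mu\sum_{t'\ge t}\tilde w_{t'}/T$ for every step, where $\mu$ is the part of its yield due to jackpots.

The last payoff replaces the prize, which is now paid only in the initial phase.

**Claim 3.** *For sufficiently small $\ell/T$, the expected payoff of the token game is at least the welfare of $\pi$ under $\tilde w$, minus $O(\varepsilon)$.*

*Proof.* First consider rule 5, with the real ads. Compare it with the run in which openings cease at that moment and $\pi$ continues. Let $Z_i$ be the charge of ad $i$ plus its revealed score.

To apply Claim 1, record the current wanted set with each step or opening. Within any set of ads the run obeys these rules:

- a type already found $M$ times is not wanted;
- no step or opening follows a jackpot;
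- a charged opening requires potential or total yield at least $\eta$.

Under these rules and the limit of $3KT$ impressions, the expected total score is at most 1 plus the expected worth of one selected ad. This is $O(1)$. It bounds the expected total yield. It also bounds $\eta$ times the expected number of openings at potential at least $\eta$. The remaining opening charges are at most the total yield. So Claim 1 applies, and rule 5 loses $O(\varepsilon)$.

Dropping the credit of probes answered under rule 4 loses at most $K\ell Y/T$ per opened non-jackpot ad in conditional expectation. The total is at most $\varepsilon$ for small $\ell/T$. Replacing the other probe credits and the prizes by their conditional means changes no expectation.

Finally, write the expected payoff as a sum over runs, including the cards of the promoted ads. Each term is nonnegative and has one factor per promoted ad. That factor is $h_j(c)$ if the term counts this ad's impressions in slot $j$ after promotion, and $p(c)$ otherwise. Passing to tokens replaces the factors by

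$$\hat p\ge(1-\rho)^2p,\qquad\hat h_j\ge(1-\rho)h_j-\rho/(K|\mathcal C|).$$

For a fixed promotion number, slot and card, the coefficients of $h_j(c)$ sum to at most 1. So the loss is $O(M\rho)=O(\varepsilon)$. □

Now condition on the types seen in an initial phase that does not end the game. The unopened ads still have their priors, and the opened tapes serve only as private randomness for $\pi$. The remaining payoff is always at most

$$P=K(Y+1)+1/\varepsilon+1+K\max\hat h_j(c)/\hat p(c),$$

because an unopened ad has worth at most $Y+\eta$ at the start of a step.

Let $\lambda_\tau$ be the conditional probability that a step finds type $\tau$. A step makes a find with probability at most $\delta=MD\eta$. Over a whole run, the $\lambda_\tau$ sum to at most $L=MD(1/\varepsilon+1)$. Put $\gamma=\varepsilon/(DP(L+2))$.

Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, $\ell/T$ and a further parameter $\xi$, uniformly over instances, when $K,\varepsilon,M$ are fixed.

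**The ticket game.** We next separate the randomness of finds from the ads that make them. Give each type a half-line divided into cells of length $\gamma$. In every cell but the first, place a *ticket* at an independent uniform position.

Each step uses up the next interval of length $\lambda_\tau$ on each line $\tau$. Before the step is made, the tickets in these intervals are *called*. Each wins independently with probability $\gamma$.

- If none wins, the step is *quiet*: its outcome is drawn conditionally on there being no find.
- If one wins, the outcome is drawn conditionally on a find of that type, and the step pays nothing.
- If several win, the game ends.

All other rules and payoffs are unchanged. A quiet step whose interval on line $\tau$ begins in some cell *funds* the ticket of the next cell by the amount $\lambda_\tau$.

**Claim 4.** *The ticket game loses at most $\varepsilon+o(1)$ against the token game. Whenever a ticket is called, the earlier quiet steps have funded it by $\gamma+o(1)$.*

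*Proof.* First replace the winning tickets by the points of independent unit-rate Poisson processes, and keep all step payoffs. With $\lambda=\sum_\tau\lambda_\tau$, a step is then quiet with probability $e^{-\lambda}\ge1-\lambda$. It finds type $\tau$ with probability $\lambda_\tau e^{-\lambda}$. A jackpot-free history has at most $MD$ finds, so its probability is at least $e^{-MD\delta}$ times its probability in the token game. Payoffs are nonnegative and accrue along such histories. The loss is therefore $o(1)$.

A Poisson process on a cell is within total variation $\gamma^2$ of a ticket, and within $\gamma$ of an empty cell. Passing to tickets thus costs at most $PD(L+2)\gamma=\varepsilon$. The at most $MD+1$ steps with a win have total payoff $o(1)$.

The steps beginning in a given cell cover length $\gamma\pm\delta$. When the next cell's ticket is called, all of them are earlier quiet steps, with at most $MD+1$ exceptions. □

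**Unrolling the game.** Call each ticket call and each chunk report a *draw*. Replace token payoffs by their conditional means given the reports so far. Cut the play at every draw and after every $\Delta$ rounds. This gives at most $H$ *blocks*, where $H$ depends only on $K,\varepsilon,M$.

Build a random tree as follows. Play the first block and save the state. For each possible outcome of its closing draw, play the next block from the saved state with fresh randomness. Continue in breadth-first order. Each block has an *address*, a string of length at most $H$ over $\{0,\dots,M\}$.

Let $\Pr(u)$ be the product of the draw probabilities leading to block $u$, and let

$$F=\sum_u\Pr(u)\cdot(\text{payoff of block }u).$$

Then $F\le P$, and $EF$ is the expected payoff of the ticket game.

Regard each ad left unopened by the initial phase as a process whose record lists its quiet steps. A move specifies an address, a probe or an opening, a wanted set, and a ticket to fund for each wanted type. Addresses must appear in breadth-first order. The ad's state at an address is determined by its steps at that address and its ancestors. A move is permitted if in that state the ad is unopened, has potential below $\eta$, has total yield below $2\eta$, and respects the probe limit. The outcome has the quiet law for that state. The construction of the tree is a controller of these processes.

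For each address, let $a_i$ list four kinds of totals over the steps of ad $i$:

- its impressions in each slot, including openings, divided by $T$;
- its unweighted probe payoffs;
- its jackpot yields $\mu$;
- its funding of each ticket.

The dimension and a bound on $\|\sum_ia_i\|_1$ depend only on $K,\varepsilon,M$, while $\|a_i\|_1=o(1)$. Apply Lemma 5(b), choosing $\eta$ and $\ell/T$ small in terms of $\xi$. We obtain one tree with $F\ge EF-\xi P$, together with local controllers whose expected totals match the totals of this tree within $\xi$. Fix them.

**Claim 5.** *These trees and local controllers yield a protocol whose certified welfare is at least $1-O(\varepsilon)$ times the expected payoff of the token game, minus $O(\varepsilon)+o(1)$.*

*Proof. Construction.* The top of the protocol performs the initial phase. At each node the designated ad reads its tape and announces its type, or a jackpot, along a seat edge. The next ad to open is determined by the types announced. Below each outcome that does not end the game, attach the tree fixed for it.

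Each block $u$ becomes a node whose orders are the token impressions of that block. At this node, each local controller first simulates its outstanding moves at earlier addresses, using the quiet law. These addresses are off the current path. It then performs its moves at address $u$ with real impressions.

After a real find an ad takes no more steps. If the find has type $\tau$, the ad *holds* the ticket that the step named for $\tau$. If it is a jackpot, the ad announces this at the end of the node. Every jackpot edge is a seat, followed by a chain of batches that each give the ad $\Delta$ impressions in slot 1.

Label 0 leads from a block to an empty node where the draw is made. If a ticket is called, its holders announce a win, and the corresponding edge is the seat of the new token. If a report is due, the seated ad announces one plus the report. With probability $\rho$, an ad seated as a token uses a uniformly random card for all its reports and flags none of its orders. Its card therefore has law $\tilde p$. All other orders are flagged, as is the probe that begins a step. Impressions used for opening are not flagged.

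*Capacities and time.* Along any path, an ad's step probabilities of a find sum to at most $3\delta$. So each find-free record has between $1-3\delta$ and 1 times its probability under the quiet law. Consequently the expected probe payoffs, jackpot scores and numbers of ticket holders at each block match the totals of the tree within $o(1)$. A find adds at most $\ell$ probes per slot. We may therefore take the capacities to exceed the tree's probe loads by $o(T)$.

Apart from openings, a block uses each slot and each token at most once per round of the game. Openings use at most $\Delta$ impressions along a path. The size of the protocol is bounded in terms of $K,\varepsilon,M,\eta$. Take $n$ so large that the allowances $\lceil T/n\rceil$ and the $o(T)$ terms total at most $\Delta$ along any path.

A block beginning in game round $t$ then ends by real round $t+3\Delta$. The $k$th batch of its jackpot chain stands for game rounds $t+(k-1)\Delta,\dots,t+k\Delta-1$, and ends by round $t+(k+3)\Delta$. Every batch thus has real weight at least the weights $\tilde w$ of the rounds it stands for. Batches ending after $T$ have weight zero and are deleted.

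*Probability of reaching a block.* Condition on the initial phase and consider the forced run to block $u$. We track two kinds of event for each ad: holding a ticket when it is called on this path, and finding a jackpot up to and including $u$. Ads are independent. Each has at most one such event, with probability at most $3\delta$.

By Claim 4, each called ticket has $\gamma+o(1)$ holders in expectation. The expected number of jackpots is at most $(1/\varepsilon+1)/Y+o(1)\le2\varepsilon+o(1)$.

Replace each ad's indicators by independent Poisson counts with the same means. The total variation cost is at most the sum of the squares of the ads' event probabilities, which is $o(1)$. Suppose the path has $a\le MD$ wins and $a'$ losses. The probability of one holder for each win, none for each loss, and no jackpot is then at least

$$\gamma^ae^{-\gamma(a+a')-2\varepsilon}-o(1)\ \ge\ (1-3\varepsilon)\gamma^a(1-\gamma)^{a'}-o(1).$$

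Given the holders and their tapes, cards are independent, and $\tilde p\ge(1-\rho)\hat p$. At most $M$ tokens make reports. So the announcements lead to $u$, with no jackpot at $u$, with probability at least

$$(1-4\varepsilon)\Pr(u)-o(1).\tag{3}$$

Deleting one local controller changes the means by at most $3\delta$, so (3) also holds for the remaining ads.

*Welfare.* An ad that takes a step at $u$ has been silent so far and is independent of the others. By (3) for those others, we recover the probe payoffs and jackpot prizes of block $u$ with the factor in (3).

For a token's payoff, repeat the calculation of (3) with that token's card probability replaced by its expected flagged credit on the card. This is $(1-\rho)h_j(c)/T\ge\hat h_j(c)/T$ per impression. Summing over the boundedly many blocks, the first term of (1) contributes at least $(1-4\varepsilon)F-o(1)$ to certified welfare. Prizes of the initial phase are collected in full. Now average over the initial phase and use Claim 4.

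It remains to bound the subtracted term of (1). In any forced run, the flagged welfare from probes and jackpots is bounded by the totals above. Tickets have a bounded expected number of holders, each of worth at most $Y$. Each initial seat belongs to one designated ad of prior worth at most 1. So $\sum_{u,i,I}v_ir_i(u,I)$ is bounded in terms of $K,\varepsilon,M,\eta$. For large $n$ the subtracted term costs at most $\varepsilon$. □

We finish by fixing the constants in order. For each $M$, choose $\xi$, and then $\eta$ and a bound on $\ell/T$, so that Lemma 5(b) applies and all the $o(1)$ terms are small enough. Next choose $n=n(M)$. Finally choose $\Lambda(M)\le\zeta_n$ small enough for every requirement on $\ell/T$. None of these choices depends on the instance. Apply Claim 2 with this $\Lambda$, put $n_0=\max_{M\le M_0}n(M)$, and take $T_0$ large. Claims 2, 3 and 5 prove Lemma 6. ∎

*Proof of Lemma 3.* Put $U_a=2^aw_{2^a}m(2^a)$. For $a\ge2$, a policy can spend the first half of the rounds $(2^{a-1},2^a]$ learning from scratch and the second half showing the best ad found. By Lemma 4 this earns $\Omega(U_a)$. Also $U_0,U_1=O(m(0))$. Hence $\sum_aU_a=O(\mathrm{OPT})$.

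In a segment $(t',t'']$, run the optimal policy of the whole instance from its beginning. Let $\bar w_t=w_t\mathbf 1\{t\le t''\}$. Compared with what that policy originally earned in the segment, we lose at most $\sum_{t>t'}(\bar w_t-\bar w_{t+t'})Km(t)$. This is zero for the first segment. For the others, the terms with $2^a<t\le2^{a+1}$ telescope to at most

$$Kt'w_{2^a}m(2^{a+1})=O\big(2^{-((a-s)\bmod J)}U_a\big).$$

Averaging over $s$ shows that for some $s$ the segment optima sum to at least $(1-O(1/J))\mathrm{OPT}$.

Apply Lemma 6 to each long segment with accuracy $\varepsilon(64K)^{-J}$, and use an optimal policy in each short one. By Lemma 4, the segment starting after round $2^a$ loses $O(\varepsilon U_a)$, and the first segment loses $O(\varepsilon U_0)$. The total loss is $O(\varepsilon)\mathrm{OPT}$. ∎

### 5.3 Scheduling and Computational Complexity

*Proof of Lemma 1.* It suffices to schedule one protocol. Write $\ell=\ell_n$ and $q=\lceil\sqrt{\ell T}\rceil$. In each batch, every probing ad starts in an independent uniform phase from $1,\dots,q$ and makes one probe per phase. Every ordered impression receives its own uniform phase. There are at most $q+K\ell$ phases.

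The requests of a phase form a bipartite multigraph between ads and slots. By König's edge-coloring theorem, they can be served in as many rounds as its maximum degree. If a batch overruns its allotment, halt.

Fix a node $u$ and an ad $i$. Draw every ad's outcomes in advance, and condition on the outcomes and coins of ad $i$. In the forced run to $u$, the other ads' probes in one slot and batch have mean at most the capacity and variance at most $\ell T$. By Chebyshev's inequality, with probability tending to 1 as $\ell/T\to0$, every slot and seat in every batch $u'$ on the path has load at most $d'=d(u')+T/(2n)$.

Given such requests, the degree of a slot or seat in a phase is a sum of independent indicators with mean at most $d'/q$. Its expected excess over $d'/q$ is at most $\sqrt{d'/q}$. Probing ads have degree at most 1. So the expected excess of the batch length over $d'$ is at most

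$$K\ell d'/q+(q+K\ell)\big(1+(K+n)\sqrt{d'/q}\big).$$

This is $o(T)$ as $\ell/T\to0$. By Markov's inequality we can fix $\zeta_n$ so that, conditionally on the data of ad $i$, some batch on the path overruns with probability at most $1/n$.

If there is no overrun and the announcements lead to $u$, the real run agrees with the forced run, and the clicks at $u$ have weight at least $w_{t(u)}$. Overruns cost ad $i$ at most the subtracted term of (1). ∎

*Proof of Lemma 2.* Try each $s$ and treat the segments separately. A short segment is solved exactly by backward induction over polynomially many histories. For a long segment, enumerate the polynomially many choices of order, tree, labels, seats, capacities and orders $d_{ej}(u)$. In this proof, constants may depend on $n_0$.

A local strategy is a policy in a decision process whose state is the node, the ad's counts of clicks and non-clicks in each slot, and its past announcements. There are polynomially many states. In forced runs, the probability flow leaving a node enters each of its children. Hence the attainable vectors of $q_i$, $r_i$ and expected probe counts form a linear image of a polynomial-size polytope of flows. Every flow is realized by a strategy given as a table.

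Multiply $r_i$ by $b_i/\Gamma$, where $\Gamma=\max_kb_kS_k\le KT\,\mathrm{OPT}(b)$. Then $q_i(u,\cdot)$ and $r_i(u,\cdot)$ have $\ell_1$-norm at most 1. Divide their constant-dimensional range into cells of side $\theta$. For each ad, cell and vector of rounded probe counts, use linear programming to find a strategy in that cell within those counts, if there is one.

Write $(f*g)(I)=\sum_{I'\subseteq I}f(I')g(I\setminus I')$, so that $\|f*g\|_1\le\|f\|_1\|g\|_1$. At each node, start from $P_0=\mathbf 1_{\{\emptyset\}}$ and $Q_0=0$, and put

$$P_i=P_{i-1}*q_i,\qquad Q_i=Q_{i-1}*q_i+P_{i-1}*r_i.$$

By (1), $b\cdot\bar x/\Gamma$ equals $\sum_uw_{t(u)}Q_N(u,E_u)$ minus a penalty that is additive over ads.

Process the ads in order. Keep one partial solution for each cell of $(P_i,Q_i,\text{penalty})$ and each exact vector of summed rounded probe counts. There are polynomially many such states. Since $\|P_i\|_1\le1$ and $\|Q_i\|_1\le N$, each ad adds $O(\theta)$ to the errors in $P$ and the penalty, and $O(N\theta)$ to the error in $Q$. The best final state within the capacities is thus optimal up to $O(N^2\theta\Gamma)$. An inverse-polynomial $\theta$ suffices.

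Finally, remove all flags of any ad whose certified clicks are negative. This raises them to zero and affects no other ad. ∎

### 5.4 An Unbounded Number of Slots

*Proof of Theorem 2.* Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $c>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $c$ fraction of the clauses [20]. Take such a formula with $n$ clauses.

Let $T=2$, and let all values and weights be 1. Each literal has a *shared* slot and a *filler* ad with click rate $3/4$ in that slot. Each variable has an ad whose two *options* are its literals. Each clause has an ad whose three options are its literals.

Each option of each ad has its own independent fair bit $\theta$ and its own *private* slot. The ad has click rate $\theta$ in that literal's shared slot and $a\theta$ in the private slot. Here $a=1/8$ for variable ads and $a=\kappa$ for clause ads, where $\kappa<1/8$ is a small constant. All other click rates are zero.

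In round 2, a non-filler ad adds at most $1/4$ to the best assignment of the other ads. Putting it in a shared slot in round 1 loses more than $1/4$, compared with using a private slot and restoring the filler. Leaving it unshown, or in a slot where its rate is zero, is also worse than using a private slot. So an optimal policy shows every filler in round 1, and every other ad in the private slot of one option.

Such an ad is clicked with probability $a/2$. Without a click, its posterior means in the shared slots are at most $1/2$, and it earns $a/2$ in another private slot. After a click it earns $a$ in the same private slot, and gains a further $1/4-a$ if it displaces the filler of its chosen literal.

Let $W_0=O(n)$ be the welfare if all these gains could be collected. It is explicit and does not depend on the options chosen. Interpret the literal chosen by each variable ad as false. A clause ad that chooses a false literal collides with the variable ad with probability $(1/16)(\kappa/2)$, and the smaller gain $1/8$ is then lost. Events in which two clause ads compete for one slot contribute $O(\kappa^2n)$ in total. Hence

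$$\mathrm{OPT}=W_0-\frac{\kappa}{256}\,\nu\pm O(\kappa^2n),$$

where $\nu$ is the least number of clauses violated by an assignment.

To make the first slot best, add a slot in which every ad has click rate 1. It reveals nothing and changes OPT by at most 2. For small fixed $\kappa$ and large $n$, the cases $\nu=0$ and $\nu\ge cn$ differ by a constant fraction of OPT. ∎

The welfare of an efficient policy on these instances can be estimated by simulation. So Theorem 1 cannot hold with running time polynomial in $K$ unless NP is contained in BPP.

## 6. CONCLUSIONS AND FUTURE WORK

With a fixed number of unequal slots, independent priors and a common best slot, a truthful polynomial-time auction can come arbitrarily close to the Bayes-optimal welfare. The result is one of principle: the exponent of our running time grows extremely fast with $K$ and $1/\varepsilon$.

Three questions remain open. Our hard instances let different ads prefer different slots, so they do not settle separable click rates with unboundedly many slots. Our truthfulness is relative to the common prior, and we do not know whether it can hold for every fixed vector of click rates at the same welfare. Finally, we assume that clicks are observed by the auctioneer. It would be valuable to extend the result to advertisers who discover their values privately.
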